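# The Worst-Case Size of Approximately Equivalent Precedence Relation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies two approximate simplification problems for a system of precedence relations $x_i-x_j\le c_{ij}$ in $n$ variables. The system is assumed to be feasible and to have a strongly connected graph. Another system is called $t$-equivalent to it if the new solution set contains the original one and lies in a $t$-fold dilate of it. The first problem asks for a small $t$-equivalent subset of the given relations. We show that for $1\le t\le n$ a subset of size at most $26n^2/t$ exists and can be found in polynomial time. The order $n^2/t$ is optimal in the worst case, even if new precedence relations may be introduced. The second problem allows arbitrary linear inequalities. For integer data bounded by a polynomial in $n$, the worst-case number of inequalities is shown to be $n+n^2/t^2$, up to polylogarithmic factors. Thus, in contrast with exact simplification, keeping the precedence form can cost a polynomial factor in size.

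## 1 Introduction

### 1.1 Statement of problem

A precedence relation system in real variables indexed by $V=\{1,\dots,n\}$ has the form

$$x_i-x_j\le c_{ij},\qquad (i,j)\in E. \tag{1}$$

We identify it with the weighted directed graph $G=(V,E,c)$ and write $P$ for its solution set. Sou [1] characterized the smallest precedence relation systems whose solution set is exactly $P$. Exact simplification may achieve nothing: none of the $n(n-1)$ relations $x_i-x_j\le1$ is redundant. We ask how far a system can always be simplified when its solution set is allowed to grow by a prescribed factor.

**Definition 1 ($t$-equivalence).** Let $t\ge1$. A finite system of linear inequalities in $x_1,\dots,x_n$, with solution set $Q$, is *$t$-equivalent* to $G$ if there is a point $z\in P$, called the *center*, such that

$$P\subseteq Q\subseteq z+t(P-z).$$

**The first problem – approximate subsystem problem:** how many relations of (1) must be kept, in the worst case, to obtain a $t$-equivalent system?

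**The second problem – approximate linear reduction problem:** how many inequalities are needed if they may be arbitrary linear inequalities in the same variables?

If $t=1$ and $G$ has no zero-weight cycle, the smallest systems in the two problems have the same size, namely the number of facets of $P$. For large $t$ the answers turn out to be different.

### 1.2 Main contributions and previous works

For feasible systems with a strongly connected graph, we prove the following.

1. For $1\le t\le n$ there is a $t$-equivalent subsystem with at most $26n^2/t$ relations. There is also an $(n-1)$-equivalent subsystem with at most $2n-2$ relations. For rational data, both can be computed in polynomial time (Theorem 1).
2. There is a $t$-equivalent system of $(n+n^2/t^2)\log^{O(1)}(2n\Delta)$ linear inequalities (Theorem 2). The parameter $\Delta$ is defined in Section 2.1. It is at most $2nW$ for integer data with $|c_{ij}|\le W$, where $W\ge1$.
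3. Some systems with unit weights require $\Omega(n^2/t)$ precedence relations, whether or not these are taken from (1), and $\Omega(n+n^2/t^2)$ linear inequalities (Theorem 3).

For example, with polynomially bounded integer data and $t=\sqrt n$, nearly linearly many inequalities suffice, while $\Omega(n^{3/2})$ precedence relations may be necessary.

The case $t=1$ is the subject of [1], which extends the minimum equivalent graph [2] and the transitive reduction [3] to weighted graphs. The closest approximate notions are graph spanners. A subsystem with center $z$ is a directed $t$-spanner for the weights $c_{ij}-z_i+z_j$. If $c$ is symmetric, one can take $z=0$, and $O(n^{1+1/\kappa})$ relations give $t=2\kappa-1$ [4]. For general $c$ and a prescribed center, $\Omega(n^2)$ relations may be needed however large $t$ is. Theorem 1 shows how much is gained by choosing the center.

Roundtrip spanners [5] are sparse in directed graphs, but they approximate only the length of the range of each difference $x_i-x_j$. Distance preservers [6] also have bounds of the form $n^2/t$, but concern only pairs that are far apart in an unweighted graph.

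For general polytopes, Helly-type theorems select $O(n)$ inequalities at the price of a dilation factor polynomial in $n$ [7, 8]. Bounds like ours cannot hold for general convex bodies, since a Euclidean ball needs superpolynomially many facets when $t\le n^{1/2-\varepsilon}$ (see [9]). We know of no earlier determination of either trade-off for precedence relation systems. Borrowed techniques are credited where they are used.

### 1.3 Application motivations

In scheduling, (1) describes time lags between tasks and $z$ is a nominal schedule. Every solution $x$ of a $t$-equivalent system yields the feasible schedule $z+(x-z)/t$. For any linear objective, optimizing over the smaller system and applying this map secures at least a $1/t$ fraction of the best possible improvement over $z$. The smaller system does not depend on the objective, so it is computed only once.

### 1.4 Organization

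Section 2 translates $t$-equivalence into graph terms and proves a bound on circulations that is used for both problems. Sections 3 and 4 give the upper bounds for the first and second problem, respectively. Section 5 gives the lower bounds, and Section 6 lists what remains open.

## 2 Graph interpretation of the problems

### 2.1 Notation and supplementary results

**Assumption 1.** We have $n\ge2$ and $P\ne\emptyset$. The graph $G$ is strongly connected and has no self-loops or parallel edges.

Strong connectivity means that $P$ is bounded apart from adding a constant to all variables. It holds whenever every task has a release time and a deadline relative to a reference variable. It cannot be dropped. A complete bipartite graph with zero weights, directed from one side to the other, defines a cone with up to $\lfloor n^2/4\rfloor$ facets, and every $t$-equivalent system has this cone as its recession cone.

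The *slack* of $e=(i,j)$ at $x$ is $s_e(x)=c_{ij}-x_i+x_j$. Along a closed walk the slacks sum to the weight of the walk. Cycles are directed and simple, and we write $c(S)=\sum_{e\in S}c_e$, with the same convention for other edge functions. Two standard facts are used:

- A system is feasible if and only if it has no negative cycle.
- A feasible system implies $x_i-x_j\le b$ if and only if it has a path from $i$ to $j$ of weight at most $b$ [1, Lemma 2].

Let $d_{ij}$ be the minimum weight of a walk from $i$ to $j$, and put $\rho_{ij}=d_{ij}+d_{ji}$. Then $\rho$ is a pseudometric, and on $P$ the difference $x_i-x_j$ ranges over an interval of length $\rho_{ij}$. Let $\Delta$ be the ratio of the largest to the smallest positive value of $\rho$, with $\Delta=1$ if there is none.

**Remark 1.** Zero-weight cycles can be eliminated by the condensation of [1]. The relation $\rho_{ij}=0$ splits $V$ into $K$ classes. In each class, an in-tree and an out-tree of edges lying on zero-weight cycles fix all differences. This takes at most $2(n-K)$ relations. Keeping one variable per class then maps $P$ affinely and bijectively onto the solution set of a strongly connected system without zero-weight cycles. Dilations and $\Delta$ are preserved.

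Huang, Ma, Shapira, Sudakov and Yuster [10] proved that an Eulerian directed graph with $m$ edges has a cycle of length $O(n^2/m)$. We need a version in which some arcs are not counted and may carry unlimited flow.

**Lemma 1.** Consider a directed multigraph on $n$ nodes in which some arcs are *marked*, at most one for each ordered pair. Let $w$ be a nonnegative circulation with $w\le1$ on marked arcs. Suppose every cycle in the support of $w$ has either no marked arc or more than $k$ of them, where $k\ge1$ is an integer. Then the total flow $\Phi$ on marked arcs is at most $2n^2/(k+1)$.

*Proof.* The components of the support are strongly connected and can be treated separately, so assume there is only one and that it contains all nodes. Let $\ell_a=1$ for marked arcs and $\ell_a=0$ otherwise. Let $\eta_{ij}$ be the resulting distance in the support. For an arc $a=(i,j)$ of the support and a node $p$, put

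$$\sigma_a^p=(\ell_a+\eta_{jp}-\eta_{ip})+(\ell_a+\eta_{pi}-\eta_{pj})\ge0 .$$

Since $w$ is a circulation, $\sum_a w_a\sigma_a^p=2\Phi$ for every $p$.

Write $w_{ij}\in[0,1]$ for the flow on the marked arc from $i$ to $j$, with $w_{ij}=0$ if there is none. Put $\Phi_i=\sum_jw_{ij}$. Summing over $p$, dropping unmarked arcs and inserting the factors $w_{ip}\le1$ gives

$$2n\Phi\ \ge\ \sum_i\sum_{j,p}w_{ij}w_{ip}\,(2+\eta_{jp}-\eta_{pj}+\eta_{pi}-\eta_{ip}).$$

The terms $\eta_{jp}-\eta_{pj}$ cancel by symmetry in $j$ and $p$. If $w_{ip}>0$, then $\eta_{ip}\le1$, and $\eta_{pi}\ge k$ by hypothesis. Hence

$$2n\Phi\ge(k+1)\sum_i\Phi_i^2\ge(k+1)\Phi^2/n. \qquad\blacksquare$$

### 2.2 Graph representation of the approximate subsystem problem

A point $x$ lies in $z+t(P-z)$ exactly when

$$s_e(x)\ge-(t-1)\,s_e(z)\qquad\text{for all }e\in E. \tag{2}$$

Let $H\subseteq E$ be such that $(V,H)$ is strongly connected, and let $d^H$ denote minimum walk weights in $H$. The *excess* of $e=(i,j)\in E$ is

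$$g_e=\max\{0,\ d^H_{ij}-c_{ij}\}.$$

**Lemma 2.** The subsystem $H$ is $t$-equivalent to $G$ with center $z\in P$ if and only if $g_e\le(t-1)s_e(z)$ for all $e\in E$. For $t>1$, such a center exists if and only if $g(C)\le(t-1)c(C)$ for every cycle $C$ of $G$.

*Proof.* The minimum of $s_e$ over the solutions of $H$ is $c_{ij}-d^H_{ij}$, so the first claim follows from (2). The second is the negative cycle criterion for the weights $c-g/(t-1)$. ∎

## 3 Approximate subsystem problem

By Lemma 2, we must control the total excess on every cycle. Section 3.1 shows that it suffices to control $k$ edges of a cycle at a time, at the cost of $O(n^2/k)$ additional relations. Section 3.2 constructs a subsystem with this weaker property.

### 3.1 From few edges to all edges

The next lemma concerns tightening each relation $e$ by an amount $\tau_e$. If any $k$ relations can be tightened together with room to spare, then all but $O(n^2/k)$ can be tightened together.

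**Lemma 3.** Let $\tau_e\ge0$ for $e\in E$. Suppose $\tau(S)<c(C)$ whenever $C$ is a cycle, $S\subseteq C$, $|S|\le k$ and $\tau(S)>0$. Then some $z\in P$ satisfies $s_e(z)\ge\tau_e$ for all but at most $2n^2/(k+1)$ edges.

*Proof.* Let $E^+=\{e:\tau_e>0\}$. Let $(z,u)$ be optimal for the linear program

$$\min\sum_{e\in E^+}u_e\quad\text{subject to}\quad s_e(x)\ge0\ \ (e\in E),\qquad s_e(x)+u_e\ge\tau_e,\ \ u_e\ge0\ \ (e\in E^+). \tag{3}$$

Let $w^0$ and $w^1$ be optimal dual multipliers of the first two groups of constraints. Dual feasibility says that $w^0\ge0$, that $0\le w^1\le1$, and that $w^0+w^1$ is a circulation. Complementary slackness gives

$$w^0_e>0\Rightarrow s_e(z)=0,\qquad w^1_e>0\Rightarrow s_e(z)\le\tau_e,\qquad s_e(z)<\tau_e\Rightarrow w^1_e=1 .$$

Place $w^0_e$ on an unmarked copy of $e$ and $w^1_e$ on a marked copy. A cycle $C$ in the support, with set $S$ of marked arcs, has $c(C)=\sum_{e\in C}s_e(z)\le\tau(S)$. Therefore $S=\emptyset$ or $|S|>k$. Lemma 1 gives $\sum_e w^1_e\le2n^2/(k+1)$, and the third implication finishes the proof. ∎

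### 3.2 Controlling few edges of a cycle

Fix an integer $k$ with $1\le k\le n$, and call a cycle *short* if it has at most $k$ edges. Step 1 below is a variant of the balancing procedure of Schneider and Schneider [11], restricted to short cycles. Step 3 uses the density nets of [12].

**Algorithm 1.**

1. Give every edge that lies on a short cycle a value $\lambda_e=0$, and raise all unfrozen values at unit speed. Whenever a short cycle $C$ with an unfrozen edge satisfies $\lambda(C)=c(C)$, freeze its edges. Treat ties one cycle at a time. Let $C_1,C_2,\dots$ be the cycles selected, at times $\theta_1\le\theta_2\le\cdots$. Put $G_q=(V,C_1\cup\dots\cup C_q)$.
2. Start with $H=\emptyset$. For each $q$, contract the components of $G_{q-1}$. If $C_q$ meets $m$ of them, it becomes a strongly connected graph on $m$ nodes. Add to $H$ the edges of an in-tree and an out-tree of this graph, with a common root.
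3. If $k<n$, let $R_i$ be the least radius for which the ball $\{j:\rho_{ij}\le R_i\}$ has more than $k$ nodes. Scan the nodes in nondecreasing order of $R_i$. Declare a node a *hub* if its ball is disjoint from the balls of all earlier hubs. For each hub, add to $H$ a shortest path in-tree and a shortest path out-tree spanning $V$.

**Lemma 4.** If $k<n$, Algorithm 1 returns a strongly connected spanning subgraph with at most $2n+2n^2/(k+1)$ edges. For every cycle $C$ of $G$ and every $S\subseteq C$ with $|S|\le k$,

$$g(S)\le(6k-4)\,c(C). \tag{4}$$

If $k=n$, it returns an $(n-1)$-equivalent subsystem with at most $2n-2$ edges.

*Proof.* Step 2 adds at most $2(m-1)$ edges when it merges $m$ components, hence at most $2n-2$ in total. By induction, each component of $G_q$ is strongly connected through edges of $H$ that belong to $G_q$.

If $k<n$, there is at least one hub and there are at most $n/(k+1)$. This gives connectivity and the size bound. The ball of any node $i$ meets the ball of a hub $p$ with $R_p\le R_i$, so $\rho_{ip}\le2R_i$. For $e=(i,j)$ we have $d^H_{ij}\le d_{ip}+d_{pj}\le\rho_{ip}+c_{ij}$. Therefore

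$$g_e\le2R_i. \tag{5}$$

After Step 1, every short cycle satisfies $\lambda(C)\le c(C)$, with equality for the selected cycles. We need the following observation.

> Let $U$ be a connected union of some of $C_1,\dots,C_q$, with at most $k$ nodes. Then there is a vector $y$ with $s_f(y)=\lambda_f\le\theta_q$ for every edge $f$ of $U$.

Indeed, all cycles of $U$ are short, so $c-\lambda$ has no negative cycle on $U$. Hence some $y$ has $s_f(y)\ge\lambda_f$ on $U$. Equality holds because each edge of $U$ lies on a selected cycle within $U$.

Let $e=(i,j)$ first appear in $C_q$, so that $\lambda_e=\theta_q$. There are two cases.

*The component of $G_q$ containing $e$ has at most $k$ nodes.* It contains a path of at most $k-1$ edges of $H$ from $i$ to $j$. The weight of this path minus $c_e$ equals its total slack at $y$ minus $s_e(y)$. Thus

$$g_e\le(k-2)\lambda_e. \tag{6}$$

*The component has more than $k$ nodes.* Starting with $C_q$, repeatedly add one of $C_1,\dots,C_{q-1}$ that meets the current union, until the union has more than $k$ nodes. By the observation, all nodes present before the last addition are within $\rho$-distance $2(k-1)\theta_q$ of $i$. The last cycle has weight at most $k\theta_q$. Hence $R_i\le(3k-2)\lambda_e$, and (5) gives $g_e\le(6k-4)\lambda_e$.

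For a short cycle $C$, the two cases give $g(C)\le(6k-4)\lambda(C)\le(6k-4)c(C)$. If $C$ is not short, every node $i$ on it has $R_i\le c(C)$. Then (5) gives $g(S)\le2k\,c(C)\le(6k-4)c(C)$. This proves (4).

If $k=n$, all cycles are short and (6) holds for every edge. Moreover $c-\lambda$ has no negative cycle, so some $z$ has $s_e(z)\ge\lambda_e$ for all $e$. Lemma 2 applies with $t=n-1$. ∎

### 3.3 Size and computation of the subsystem

**Theorem 1.** Let $G$ satisfy Assumption 1. For every $1\le t\le n$, it has a $t$-equivalent subsystem with at most $26n^2/t$ relations. It also has an $(n-1)$-equivalent subsystem with at most $2n-2$ relations. For rational data, these subsystems and their centers can be computed in polynomial time.

*Proof.* The second claim is part of Lemma 4. For the first, keep all relations if $t<6$. Otherwise run Algorithm 1 with $k=\lfloor t/6\rfloor$. By (4), Lemma 3 applies to $\tau=g/(6k-1)$. Let $z$ be the resulting point, and add to $H$ every edge with $s_e(z)<\tau_e$.

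The added edges now have zero excess, and no other excess has increased. By Lemma 2, the subsystem is $6k$-equivalent, and hence $t$-equivalent, with center $z$. Its size is at most

$$2n+\frac{4n^2}{k+1}\le2n+\frac{24n^2}{t}\le\frac{26n^2}{t}.$$

Only Step 1 of the algorithm needs a comment on running time. The next freezing time is the minimum, over closed walks with at most $k$ edges and at least one unfrozen edge, of

$$\frac{\text{weight of the walk}-\text{sum of its frozen values}}{\text{number of its unfrozen edges}},$$

where edges are counted with multiplicity. This holds because such a walk splits into short cycles, and one of those cycles attains the minimum when the walk does. A minimizing walk is found by dynamic programming over the endpoints, the number of edges and the number of unfrozen edges. There are at most $|E|$ freezing events, and each multiplies the common denominator by at most $k$. The remaining work consists of shortest path computations and linear programming. ∎

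## 4 Approximate linear reduction problem

We now allow inequalities that are sums of many precedence relations. The plan is to form groups of relations whose positive slacks have a small sum, and to replace each group by a few such inequalities.

By Remark 1, assume in this section that $G$ has no zero-weight cycle. Delete all edges with $c_{ij}>d_{ij}$, which does not change $P$. We may then extend the slack notation to all ordered pairs by $s_{ij}(x)=d_{ij}-x_i+x_j$. On $P$, this function ranges over $[0,\rho_{ij}]$. Put

$$\kappa=\lceil\log_2n\rceil,\qquad\Lambda=\log_2(2n\Delta),\qquad y^+=\max\{y,0\}.$$

All implied constants are absolute.

### 4.1 Preparatory results

Two published results are used.

**Fact A** (Althöfer et al. [4]). Every metric on $n$ points has an undirected spanner with $O(n)$ edges in which distances increase by a factor of at most $2\kappa$.

**Fact B** (degree-preserving sparsification, Chu et al. [13]). Every unweighted undirected graph on $N$ nodes has a reweighted subgraph with $N\log^{O(1)}(2N)$ edges and the same weighted degrees, whose Laplacian quadratic form is within a factor $2$ of the original. In particular, every cut retains at least half of its weight.

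The next lemma uses the codes of Kautz and Singleton [14] in the manner of deterministic point queries [15].

**Lemma 5.** Let $F$ be a set of at most $n$ elements, and let $0<\varepsilon<1$. There is a list of $O(\kappa^2/\varepsilon^2)$ subsets of $F$ with the following property. If $y\in\mathbb R^F$ has a nonnegative sum on each subset, then $y_e\ge-\varepsilon\sum_{f\in F}y_f^+$ for all $e\in F$.

*Proof.* Choose a prime $p\ge\kappa/\varepsilon$ with $p=O(\kappa/\varepsilon)$. Assign to the elements $f\in F$ distinct polynomials $\pi_f$ over $\mathbb F_p$ of degree less than $\kappa$. Take the $p^2$ sets $\{f:\pi_f(a)=b\}$, for $a,b\in\mathbb F_p$. An element $e$ belongs to $p$ of these sets, and any other element belongs to fewer than $\kappa$ of those $p$. Adding the $p$ inequalities gives $p\,y_e+\kappa\sum_fy_f^+\ge0$. ∎

### 4.2 Grouping the relations

**Lemma 6.** There is an absolute constant $K_0$ with the following property. For every nonempty $F\subseteq E$ there exist a point $z\in P$, a number $r>0$, sets $F_1,\dots,F_N\subseteq F$, and a *skeleton* of $n\Lambda^{O(1)}$ precedence relations valid on $P$, such that:

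**(a)** the union of the sets $F_q$ has $\Omega(|F|/\Lambda^2)$ elements, each with $s_f(z)\ge r$;

**(b)** $|F_q|\le n$ for all $q$, and $\sum_q|F_q|^2=O(n^2)$;

**(c)** every solution $x$ of the skeleton satisfies $\sum_{f\in F_q}s_f(x)^+\le K_0\Lambda^3r\,|F_q|$ for all $q$.

*Proof.* The proof has four parts.

**Part 1: the center and the skeleton.** Let $z$ maximize $\prod_{f\in F}s_f(x)$ over $P$. The maximum exists because $P$ is compact up to adding constants. It is positive because $P$ is convex and each $s_f$ attains $\rho_f>0$ on $P$. Differentiating the logarithm of the product along the segment from $z$ to $x$ gives

$$\sum_{f\in F}\frac{s_f(x)}{s_f(z)}\le|F|\qquad\text{for all }x\in P. \tag{7}$$

In particular $\rho_f/n^2\le s_f(z)\le\rho_f$. The values $s_f(z)$ are therefore covered by at most $2\Lambda$ intervals of the form $[r,2r]$.

Keep the edges in the most populated interval. Classify these by the dyadic range of the out-degree of their tail among the kept edges, and keep the largest class $F'$. Then $M=|F'|\ge|F|/(2\Lambda^2)$, all edges of $F'$ have $r\le s_f(z)\le2r$, and the out-degrees of the tails in $F'$ are within a factor $2$ of each other.

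Regard $F'$ as a bipartite graph between the set $A$ of its tails and a disjoint copy $B$ of the set of its heads. Let $\mu$ be the uniform distribution on $F'$, with marginals $\alpha$ on $A$ and $\beta$ on $B$.

Call $s_{ij}(z)$ the *length* of the pair $(i,j)$. Lengths are nonnegative and satisfy the triangle inequality. The vectors $\xi$ with $\xi_i-\xi_j\le s_{ij}(z)$ for all $i,j$ are exactly the vectors $x-z$ with $x\in P$. By minimum cost flow duality, the least expected length of a random pair in $B\times A$ with marginals $\beta$ and $\alpha$ is therefore

$$\max_{x\in P}\ \mathbb E_{f\sim\mu}\,[s_f(x)-s_f(z)]\ \le\ \frac{2r|F|}{M}\ \le\ 4\Lambda^2r,$$

where the first inequality uses (7). Let $\gamma$ be an optimal distribution that is a vertex of the transportation polytope. Its support has at most $2n$ pairs.

By Fact B, there is a distribution $\mu'$ on $n\Lambda^{O(1)}$ edges of $F'$, with marginals $\alpha$ and $\beta$, that retains at least half of every cut of $\mu$. Integrating over threshold cuts gives, for all real functions $\phi$ on $A$ and $\psi$ on $B$,

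$$\mathbb E_{(u,v)\sim\mu}|\phi(u)-\psi(v)|\le2\,\mathbb E_{(u,v)\sim\mu'}|\phi(u)-\psi(v)|. \tag{8}$$

The skeleton consists of the relations $s_{ij}(x)\ge0$ for the pairs in the supports of $\mu'$ and $\gamma$. Let $D(i,j)$ be the least length of a skeleton walk from $i$ to $j$.

**Part 2: common predecessors.** We show that the two ends of a typical edge of $F'$ can be reached in the skeleton from a common node. The argument is an entropy increment of the kind used for random walks in [16].

Let $X_0,Y_0,X_1,Y_1,\dots$ be the Markov chain with $(X_h,Y_h)\sim\mu'$ and $(Y_h,X_{h+1})\sim\gamma$ for every $h$. Put $h_0=\lceil200\ln n\rceil$ and $b=50h_0\Lambda^2r=O(\Lambda^3r)$. The expected length of the walk from $X_0$ to $X_{h_0}$ is at most $h_0(2r+4\Lambda^2r)\le b/10$.

By the data processing inequality, the mutual informations satisfy

$$\ln n\ge I(X_0;X_0)\ge I(X_0;Y_0)\ge I(X_0;X_1)\ge\dots\ge0 .$$

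Fix $h<h_0$ with $I(X_0;X_h)-I(X_0;Y_h)\le1/200$. Let $p_u$ be the law of $X_0$ given $X_h=u$, and $q_v$ its law given $Y_h=v$. By the Markov property, the difference of the two informations is $\mathbb E_{\mu'}\mathrm{KL}(p_u\|q_v)$. The inequalities of Pinsker and Jensen give $\mathbb E_{\mu'}\|p_u-q_v\|_1\le0.1$. Applying (8) to each coordinate gives $\mathbb E_\mu\|p_u-q_v\|_1\le0.2$.

For $a\in A$ and $(u,v)\in F'$, define

$$\nu(a,u,v)=\begin{cases}\min\{p_u(a),q_v(a)\}/M&\text{if }D(a,u)\le b,\\0&\text{otherwise,}\end{cases}\qquad\nu(a,v)=\sum_u\nu(a,u,v).$$

Without the condition on $D$, the total mass of $\nu$ would be at least $0.9$. The condition removes at most $\Pr[D(X_0,X_h)>b]\le0.1$. So the total mass is at least $0.8$. Furthermore,

$$\nu(a,v)\le\Pr[X_0=a,\ Y_h=v]\qquad\text{and}\qquad\nu(a,v)\le2/M. \tag{9}$$

The first bound follows by replacing the minimum with $q_v(a)$. For the second, replace it with $p_u(a)$. Since $\alpha(a)\le2\alpha(u)$, we have $p_u(a)\le2\Pr[X_h=u\mid X_0=a]$, and these terms sum to at most $2$ over $u$.

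**Part 3: cycles with few marked arcs.** Define a circulation on $A\cup B$ as follows.

- From $a\in A$ to $v\in B$, send the amount $\frac M2\Pr[X_0=a,Y_h=v]$. Put $\frac M2\nu(a,v)$ of it on a marked arc and the rest on an unmarked arc. Both arcs have length $D(a,v)$.
- From $v\in B$ to $u\in A$, send $\frac M2\gamma(v,u)$ on an unmarked arc of length $s_{vu}(z)$.

By (9), all flows are nonnegative and marked arcs carry at most $1$. The total marked flow lies between $0.4M$ and $0.5M$. The sum of flow times length is at most $bM/20$.

Let $k=\lceil80n^2/M\rceil$. While the support contains a cycle $C$ with between $1$ and $k$ marked arcs, subtract the largest possible flow $w_C$ along it. Write $k_C$ for its number of marked arcs and $\ell_C$ for its length. There are at most $2n$ nodes, so by Lemma 1 the marked flow left at the end is at most $8n^2/(k+1)\le0.1M$.

Discard the subtracted cycles with $\ell_C>bk_C$. They account for at most $M/20$ of marked flow. The other subtracted cycles satisfy

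$$k_C\le k,\qquad\ell_C\le bk_C,\qquad w_C\le1,\qquad M/4\le\sum_Cw_Ck_C\le M/2 .$$

**Part 4: the groups.** Select each of these cycles independently with probability $w_C$. Independently label each marked arc $(a,v)$ of each selected cycle with an edge $(u,v)\in F'$, chosen with probability $\nu(a,u,v)/\nu(a,v)$. The groups $F_q$ are the label sets of the selected cycles. The labels of a cycle $C$ have distinct heads, so its group has $k_C\le n$ elements.

Let $m_f$ be the expected number of groups containing $f=(u,v)$. Then $m_f\le\frac M2\sum_a\nu(a,u,v)\le\frac12$ and $\sum_fm_f\ge M/4$. By independence, $f$ lies in some group with probability at least $1-e^{-m_f}\ge\frac34m_f$.

Let $Z$ be the size of the union of the groups and $Z'$ the sum of their sizes. Then

$$\mathbb E[Z-Z'/8]\ge\frac{3M}{16}-\frac M{16}=\frac M8 .$$

Fix an outcome with $Z-Z'/8\ge M/8$. It has $Z\ge M/8$, which proves (a). It also has $Z'\le8M$, so $\sum_q|F_q|^2\le8kM=O(n^2)$, which proves (b).

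For (c), let $x$ satisfy the skeleton and put $\xi=x-z$. Each arc of a selected cycle $C$ represents a skeleton walk of the same length. The total slack at $x$ of that walk is nonnegative, and these totals sum to $\ell_C$ around $C$. For a marked arc $(a,v)$ the total is $\sigma_{av}=D(a,v)-\xi_a+\xi_v$. If its label is $f=(u,v)$, then $\xi_a-\xi_u\le D(a,u)\le b$. Hence

$$s_f(x)=s_f(z)-\xi_u+\xi_v\le2r+b+\sigma_{av}.$$

The right-hand side is nonnegative. Summing over the labels of $C$ gives $\sum_fs_f(x)^+\le k_C(2r+b)+\ell_C\le3bk_C$, as required. ∎

### 4.3 Size of the linear reduction

**Theorem 2.** Let $G$ satisfy Assumption 1. For every $t\ge1$, there is a $t$-equivalent system with at most

$$\left(n+\frac{n^2}{t^2}\right)\log^{O(1)}(2n\Delta)$$

linear inequalities.

*Proof.* The reductions made at the start of this section cost at most $2n$ inequalities. If they leave a single variable, nothing more is needed. For $t<2$, keep all relations. Now let $t\ge2$.

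Apply Fact A to the metric $\rho$. For each spanner edge $\{i,j\}$, impose $s_{ij}(x)\ge0$ and $s_{ji}(x)\ge0$. If $x$ satisfies these $O(n)$ relations and $x'\in P$, then $x-x'$ changes by at most $\rho_{ij}$ across each spanner edge $\{i,j\}$. Summing along spanner paths gives

$$s_f(x)\ge-2\kappa\rho_f\qquad\text{for all }f\in E. \tag{10}$$

Start with $F=E$. In each round, apply Lemma 6 and remove the union of the groups from $F$. By (a), the set $F$ is empty after at most $J=O(\Lambda^3)$ rounds. Put $T=(t-1)/J$.

In each round, impose the skeleton. For each group $F_q$ put

$$\varepsilon_q=\frac{T}{2\kappa K_0\Lambda^3|F_q|},$$

and distinguish two cases.

- If $\varepsilon_q\ge1$, impose nothing more. Applying (c) to points of $P$ gives $\rho_f\le K_0\Lambda^3r|F_q|$ for $f\in F_q$. Then (10) gives $s_f(x)\ge-Tr$.
- If $\varepsilon_q<1$, impose $\sum_{f\in S}s_f(x)\ge0$ for each set $S$ given by Lemma 5 for $F_q$ and $\varepsilon_q$. Together with (c), these inequalities again give $s_f(x)\ge-Tr$ for $f\in F_q$.

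By (b), the second case contributes $O(\Lambda^{10}n^2/T^2)$ inequalities per round. Adding the skeletons and summing over the rounds gives the stated bound.

All imposed inequalities are valid on $P$. Let $\bar z\in P$ be the average of the centers of the rounds. Consider an edge $f$, and let $z$ and $r$ belong to the round that removed it. Then $s_f(\bar z)\ge s_f(z)/J\ge r/J$. Every solution $x$ of the new system therefore satisfies $s_f(x)\ge-Tr\ge-(t-1)s_f(\bar z)$. This is (2) with center $\bar z$. ∎

## 5 Lower bounds for both problems

One family of examples serves for both problems. Part (b) below is a hiding set argument in the sense of Kaibel and Weltge [17].

**Theorem 3.** For every $n\ge2$ and $1\le t\le n$, there is a system satisfying Assumption 1, with all weights equal to $1$ and with $\Delta\le2$, such that:

**(a)** every $t$-equivalent precedence relation system on the same variables, not necessarily a subsystem, has at least $n^2/(56t)$ relations;

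**(b)** every $t$-equivalent system of linear inequalities has at least $\max\{n,\ n^2/(392t^2)\}$ inequalities.

*Proof.* Modulo constant vectors, the solution set $Q$ of a $t$-equivalent system is a nonempty bounded polyhedron in a space of dimension $n-1$. So at least $n$ inequalities are needed. If $6t>n$, this proves both claims for the directed $n$-cycle.

Otherwise let $L=\lceil6t\rceil$, so that $L\le n$ and $L\le7t$. Partition $V$ into layers $V_1,\dots,V_L$, each with at least $m=\lfloor n/L\rfloor\ge n/(2L)$ nodes. Include every edge from $V_l$ to $V_{l+1}$, with weight $1$ and indices modulo $L$. The positive values of $\rho$ are $L$ or $2L$.

Let $z$ be the center of a $t$-equivalent system, and call an edge *critical* if $s_e(z)\le2$. For each layer, consider the mean slack at $z$ of the edges leaving it. These $L$ means sum to $L$. By Markov's inequality, the corresponding fractions of critical edges sum to at least $L/2$. Thus there are at least $Lm^2/2$ critical edges, and at least $m^2/2$ of them leave a single layer $V_l$. By (2),

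$$s_e(x)\ge-2(t-1)>-L/3\qquad\text{for all }x\in Q\text{ and all critical }e. \tag{11}$$

**(a)** Suppose the new system consists of precedence relations. Since $P\subseteq Q$, a relation $(i,j)$ in it has weight at least $d_{ij}$. Let $(u,v)$ be critical. By (11), the new system has a path from $u$ to $v$ of weight less than $L+1$.

A path with an intermediate node $p$ has weight at least $d_{up}+d_{pv}$. This number is at least $2$ and is congruent to $1$ modulo $L$, so it is at least $L+1$. The path is therefore the single edge $(u,v)$. Hence the new system has at least $Lm^2/2\ge n^2/(56t)$ relations.

**(b)** Let $y$ equal $-j$ on $V_{l+j}$, for $j=1,\dots,L$. Its slack is $L$ on the edges leaving $V_l$ and $0$ on all other edges. For each critical edge $e=(u,v)$ leaving $V_l$, put

$$y^e=y+\tfrac{2L}3(\mathbf 1_u-\mathbf 1_v),$$

where $\mathbf 1_u$ is a coordinate vector. Then $s_e(y^e)=-L/3$, so $y^e\notin Q$ by (11).

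For $e\ne f$, the midpoint of $y^e$ and $y^f$ lies in $P$. Indeed, compared with $y$, it lowers the slack of an edge leaving $V_l$ by at most $3\cdot L/3$, and it lowers no other slack. An inequality valid on $P$ therefore excludes at most one of the points $y^e$. At least $m^2/2\ge n^2/(392t^2)$ inequalities are needed. ∎

## 6 Conclusions

For feasible, strongly connected precedence relation systems and $1\le t\le n$, the worst-case size of a $t$-equivalent subsystem is $\Theta(n^2/t)$. Allowing new precedence relations, as in the equivalent reduction of [1], changes this by at most a constant factor. Allowing arbitrary linear inequalities lowers it to $n+n^2/t^2$, up to factors polylogarithmic in $n\Delta$. We have not determined whether these factors, and in particular the dependence on $\Delta$, can be removed from Theorem 2. The best constant in Theorem 1 is also open.
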